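# Can promoting the minority fraction trap gradient descent? Matching bounds for the one-hidden-layer network on group imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. [1] studied a one-hidden-layer sigmoid network on Gaussian mixture data and predicted that enlarging a high-variance minority group can hurt generalization. Their prediction compares upper bounds. We prove lower bounds in the same model, with $n$ correctly labelled samples in dimension $d$, a standard Gaussian majority, and a minority of fraction $\lambda$ and covariance $\sigma^2I$. The best empirical minimizer near the teacher has error $O(\sqrt{d\log n/n})$ for every $\lambda\le1/2$. Nevertheless, when $\sigma\ge n$, warm-started gradient descent stays at error $\Theta(\sqrt{\lambda n/d})$ on both groups over a range of $\lambda$. A minority fraction of order $d/n$ therefore turns a vanishing error into a constant one. For two neurons and general $\sigma$, we also locate the worst local minimizer near the teacher. Up to logarithmic factors, $\sigma^2d$ samples are necessary and sufficient for all such minimizers to attain the statistical rate at every minority fraction. The previous sufficient sample size grew like $\sigma^6d$.

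## I. Introduction

A common response to group imbalance is to increase the share of the minority in the training set. Li et al. [1] analyzed this intervention when the groups are Gaussian and one sigmoid network generates all labels. They showed that the empirical cross-entropy is strongly convex near the teacher, so that gradient descent (GD) converges from a good initialization. Their sample size carries a factor $\|\Sigma_l\|^3$ for a group with large covariance $\Sigma_l$. Their error bounds increase with the fraction of the group whose covariance is largest.

An increasing upper bound does not show that the error increases. This leaves two questions. How much harm can a correctly labelled minority cause? How far can the dependence on its covariance be reduced?

**Contribution:** To our knowledge, *this paper gives the first matching bounds on the harm that a well-specified minority group causes to gradient descent.* The main results are as follows.

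(1) *Promoting the minority can increase its own error by an unbounded factor.* The lower bound holds at every iteration, from a typical data-independent warm start.

(2) *The harm comes from optimization.* A good empirical minimizer always exists, but minority samples create spurious local minimizers on the way to it.

(3) *For two neurons, the correct covariance exponent is one.* Given a warm start, the factor $\|\Sigma_l\|^3$ can be replaced by $\|\Sigma_l\|$. No smaller power makes all nearby local minimizers statistically accurate.

## II. Background and Related Work

**Local recovery guarantees.** The combination of tensor initialization and local convexity is due to Zhong et al. [2]. Fu, Chi and Liang [3] treated cross-entropy with standard Gaussian inputs, using the uniform convergence approach of Mei, Bai and Montanari [4]. The extension to mixtures in [1] is the closest work to ours. We use [3] for the majority group.

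**Large input scales.** With one neuron, the model is logistic regression. Chardon, Lerasle and Mourtada [5] showed that the maximum likelihood estimator then needs order $\sigma d$ Gaussian samples of scale $\sigma$. That loss is convex, so the traps studied here require at least two neurons.

**Spurious local minimizers.** These are known for specially chosen datasets [6], [7] and for ReLU population risks [8]. Montanari and Saeed [9] study their disappearance for single-index empirical risks in high dimension. Our minimizers arise from random, correctly labelled data, inside a ball where the majority's loss is strongly convex. We also prove that GD fails to get past such obstacles.

**When additional data hurt.** Maximum likelihood is minimax optimal under well-specified covariate shift, given enough samples and regularity conditions that include a unique local minimizer [10]. Harm from correct labels has been studied for adversarially inserted points [11] and near the interpolation threshold [12]. Here the samples are independent and $n\gg d$.

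**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_1=\sum_{ij}|A_{ij}|$. Positive constants $c,C$ depend only on the width $K$, and on $\beta$ in Theorem 1. They may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-Cd^{-10}$.

## III. Problem Formulation and Algorithm

**Data Model.** Fix $K\ge2$ and let

$$H(W,x)=\frac1K\sum_{j=1}^K\phi(w_j^\top x),\qquad \phi(t)=\frac1{1+e^{-t}},\qquad W^*=[e_1,\dots,e_K]\in\mathbb R^{d\times K}.$$

Group 1 has input law $\mathcal N(0,I_d)$ and group 2 has input law $\mathcal N(0,\sigma^2I_d)$. We draw $N=\lambda n\le n/2$ independent inputs from group 2, indexed by $[N]$, and $n-N$ from group 1. This is the mixture of [1] conditioned on its group sizes. In both groups, labels $y\in\{\pm1\}$ satisfy $\mathbb P(y=1\mid x)=H(W^*,x)$. Put

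$$\Lambda=\log n,\qquad \varepsilon=\sqrt{d\Lambda/n}.$$

Throughout, $d\ge C$, $n\ge Cd\Lambda^2$ and $1\le\sigma\le n^{10}$.

**Learning model.** Since $1-H(W,x)=H(W,-x)$, the empirical cross-entropy is

$$f_n(W)=\frac1n\sum_{i=1}^n\ell(y_iW^\top x_i),\qquad \ell(u)=-\log\Big(\frac1K\sum_j\phi(u_j)\Big).$$

We measure the error on group $l$ by

$$\mathrm{err}_l(W)=\mathbb E_{x\sim\text{group }l}\,|H(W,x)-H(W^*,x)|.$$

By Pinsker's inequality, the excess cross-entropy on that group is at least $2\,\mathrm{err}_l(W)^2$.

Let $P$ project onto the orthogonal complement of $e_1,\dots,e_K$, and write

$$h=W-W^*,\qquad \theta(W)=\|h\|_F,\qquad \alpha(W)=\|PW\|_F.$$

We work in the ball $\mathbb B=\{\theta\le r\}$, where $r\le1/(4K)$ is a sufficiently small constant. A *warm start* has $\theta(W_0)\le r_0$, where $r_0$ is a sufficiently small constant multiple of $r$. A local minimizer is *spurious* if its empirical risk exceeds $f_n(W^*)$.

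**Training Algorithm.** GD is the iteration

$$W_{t+1}=W_t-\eta\nabla f_n(W_t),\qquad 0<\eta\le c/L,\qquad L=1+\sigma^2(\lambda+d/n).\tag{1}$$

Up to a constant, $L$ bounds the smoothness of $f_n$. When $\lambda\gtrsim d/n$, the step size $c/L$ has the order used in [1].

## IV. Main Theoretical Results

We begin with the statistical benchmark.

**Proposition 1.** *For each $\lambda\le1/2$, w.h.p. every global minimizer of $f_n$ over $\mathbb B$ has $\mathrm{err}_l\le C\varepsilon$ for $l=1,2$. If $\lambda=0$, GD converges to this minimizer from every warm start.*

**Theorem 1 (the minority traps GD).** *Fix $\beta>0$. Let $W_0$ be a warm start, independent of the data, with $\alpha(W_0)\ge\beta$. Suppose that $\sigma\ge n$ and $C\log d\le\lambda n\le cd$. Then w.h.p., for $l=1,2$,*

$$\inf_{t\ge0}\mathrm{err}_l(W_t)\ge c\sqrt{\frac{\lambda n}{d}},\qquad \limsup_{t\to\infty}\mathrm{err}_l(W_t)\le C\Big(\sqrt{\frac{\lambda n}{d}}+\varepsilon\Big).$$

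A uniformly random point at distance $r_0$ from $W^*$ satisfies the hypothesis w.h.p. with $\beta=r_0/2$. Local random initialization is also used in the synthetic experiments of [1].

The next theorem covers much smaller values of $\sigma$.

**Theorem 2 (spurious local minimizers).** *Suppose that $s>0$ satisfies*

$$s\le c\min\{1,\sigma d/n\},\qquad C\Lambda\le Ns\le cd/\Lambda,\qquad \rho:=\sqrt{Ns^3/d}\ge C\varepsilon.$$

*Then w.h.p. $f_n$ has a spurious local minimizer $\widetilde W\in\mathbb B$ for which $\theta(\widetilde W)$, $\mathrm{err}_1(\widetilde W)$ and $\mathrm{err}_2(\widetilde W)$ are all $\Theta(\rho)$.*

**Theorem 3 (upper bounds).** *Let $K=2$, $\sigma\ge C$ and $\varepsilon_1=\varepsilon+\Lambda^{3/2}\sigma d/n$. For each $\lambda\le1/2$, the following hold w.h.p.*

*(a) Every critical point in $\mathbb B$ has $\theta\le C\varepsilon_1$.*

*(b) If $n\le\sigma^2d$ and $\lambda\le1/\sigma$, every critical point in $\mathbb B$ has*

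$$\theta\le C\varepsilon+C\Lambda^{5/2}\,\frac{\sigma d}{n}\sqrt{\lambda\sigma+1/d}.$$

*(c) If $n\ge C\sigma d\Lambda^{3/2}$, GD from every warm start satisfies $\theta(W_t)^2\le(1-c\eta)^t+C\varepsilon_1^2$ for all $t$.*

Lemma 3 below shows that $\mathrm{err}_l\le C\theta$, so these bounds also apply to both group errors.

**Corollary 1.** *Let $K=2$, $\sigma\ge C$ and $d\ge C\Lambda^2$. Each statement below holds w.h.p.*

*(i) Suppose that $n\ge\sigma d$ and $C\Lambda\max\{1/d,\,n/(\sigma^2d)\}\le\lambda\sigma\le1/\Lambda$. On either group, the largest error of a local minimizer in $\mathbb B$ lies between $c\varrho$ and $C\Lambda^{5/2}\varrho$, where $\varrho=(\sigma d/n)\sqrt{\lambda\sigma}$.*

*(ii) If $n\ge\sigma^2d\Lambda^2$, then for each $\lambda\le1/2$ all critical points in $\mathbb B$ have error $O(\varepsilon)$.*

*(iii) Suppose that $n\le c\sigma^2d/\Lambda^2$. For each $\rho_0$ between $C\varepsilon$ and $c\min\{1,\sigma d/n\}/\sqrt\Lambda$, some $\lambda$ produces a spurious local minimizer whose distance from $W^*$ and group errors are $\Theta(\rho_0)$.*

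**Table I.** Error on either group. The notation $\widetilde\Theta$ hides powers of $\log n$.

| Solution | Regime | Error |
|---|---|---|
| Best minimizer in $\mathbb B$ | Any $\lambda\le1/2$ | $O(\varepsilon)$ |
| Limit points of GD | Theorem 1, $\lambda n\ge d\varepsilon^2$ | $\Theta(\sqrt{\lambda n/d})$ |
| Worst local minimizer in $\mathbb B$ | Corollary 1(i) | $\widetilde\Theta((\sigma d/n)\sqrt{\lambda\sigma})$ |
| Any critical point in $\mathbb B$ | Corollary 1(ii) | $O(\varepsilon)$ |

### A. Theoretical Insights

**(P1). A vanishing minority can prevent consistency.** Take $n=\sigma=d^2$. Without minority samples, GD reaches error $O(\sqrt{\log d/d})$ on both groups. Replacing a fraction $c/d$ of the data by minority samples keeps both errors above a constant at every iteration. Early stopping and smaller step sizes do not help.

**(P2). Local convexity requires order $\sigma^2d$ samples, up to logarithms.** Corollary 1(iii) places a spurious minimizer within $O(\varepsilon)$ of the teacher. Below this sample size, the convexity statement of [1, Lemma 1] cannot hold for all $\lambda$, even on a ball of radius $C\varepsilon$.

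**(P3). Coarse accuracy needs fewer samples.** For two neurons, Theorem 3(c) reaches error $\epsilon$ with $\widetilde O(d/\epsilon^2+\sigma d/\epsilon)$ samples. The required initialization radius does not shrink with $\sigma$.

These results are consistent with the guarantee of [1], which uses more samples and a smaller initialization radius.

### B. Proof Idea and Technical Novelty

*1) Proof Idea.* Consider a minority sample on which one neuron already votes for the observed label. As a function of another neuron's margin, its loss is a steep step of bounded height. If the initialization is on the low side and the teacher is on the high side, we call the sample a *wall*. One wall can resist a gradient of order $\sigma\sqrt d$ in the summed loss. Fewer than $cd$ walls have nearly orthogonal normals, so $k$ intact walls at margin $s$ force an error of order $s\sqrt{k/d}$.

*2) Technical Novelty.* Other minority samples can push GD through a wall. We bound the number of these crossings over an infinite time horizon by charging them to a bounded potential on sign patterns. The initial phase uses the distance argument from Novikoff's analysis of the perceptron [13]. For Theorem 2, we minimize the loss minus a discontinuous reward for intact walls, and show that the minimizer avoids every discontinuity.

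## V. Conclusions and Future Directions

Correctly labelled minority data can make GD arbitrarily worse on the minority itself, while the best nearby minimizer remains accurate. For two neurons, we determined the sample size at which this effect disappears, up to logarithmic factors.

Two gaps remain. The trajectory bound assumes $\sigma\ge n$, although local minimizers with nearly constant error exist once $\sigma\gtrsim n/d$. Also, Theorem 3 is proved only for $K=2$. Our lower bounds concern the pooled empirical risk. They do not restrict methods that discard or reweight samples.

## Appendix

### A. Definitions and useful lemmas

Write $F=nf_n=F_1+F_2$, where $F_l$ sums the losses of group $l$. For $i\in[N]$, put $z_i=y_ix_i/\sigma$. Let $Z$ have rows $z_i^\top$, and let $Z_T$ be its restriction to the rows in $T$. Relative to the standard Gaussian law, $z_i$ has density $2H(W^*,\sigma z)$. This is at most $2$, and at least $1/K$ when the second coordinate of $z$ is nonnegative.

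Define $a(u)=-\nabla\ell(u)$, so that $a_j(u)=\phi'(u_j)/\sum_k\phi(u_k)$. The identity $\phi'=\phi(1-\phi)$ gives three facts.

- **(F1)** We have $\phi'(u_j)/K\le a_j\le e^{-u_j}$ and $\sum_ja_j\le1$. The Hessian $\nabla^2\ell=aa^\top-\mathrm{diag}((1-2\phi(u_j))a_j)$ has norm at most $2$.
- **(F2)** If all $u_k<0$, then $\sum_ja_j\ge1/2$.
- **(F3)** If some $u_k\ge0$, then $\ell(u)\le\log(2K)$ and $a_j\le2e^{-|u_j|}$ for all $j$.

Let $U=\sigma ZW$ be the matrix of minority margins, and obtain $A$ by applying $a$ to each row. Then $\nabla F_2(W)=-\sigma Z^\top A$.

**Lemma 1** ([3, Theorems 1 and 2], for our teacher). *W.h.p., $cnI\preceq\nabla^2F_1\preceq CnI$ on $\mathbb B$, and $F_1$ has a critical point within $C\varepsilon$ of $W^*$.*

Thus $\|\nabla F_1(W^*)\|_F\le Cn\varepsilon$, and on $\mathbb B$ we have

$$cn\theta-Cn\varepsilon\le\|\nabla F_1(W)\|_F\le Cn(\theta+\varepsilon),\tag{2}$$

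$$\langle\nabla F_1(W),h\rangle\ge cn\theta^2-Cn\varepsilon^2,\tag{3}$$

$$cn\theta^2-Cn\varepsilon^2\le F_1(W)-F_1(W^*)\le Cn(\theta^2+\varepsilon^2).\tag{4}$$

**Lemma 2.** *The following hold w.h.p.*

*(a) For every $T\subseteq[N]$ and unit vector $b$, we have $\big|\|Z_T^\top b\|-\sqrt d\big|\le C\sqrt{|T|\Lambda}$. For $T=[N]$, the bound $C\sqrt{N+\log d}$ also holds.*

*(b) On $\mathbb B$, the gradient and Hessian of $f_n$ have norm at most $CL$. A GD step from a point with $\theta\le r/2$ stays in $\mathbb B$ and decreases $f_n$ by at least $\eta\|\nabla f_n\|_F^2/2$.*

*(c) On $\mathbb B$, we have $F(W)-F(W^*)\ge cn\theta^2-Cn\varepsilon^2$.*

*Proof.* For an $m\times d$ standard Gaussian matrix, the deviation in (a) is at most $\sqrt m+t$ for all $b$, with probability at least $1-2e^{-t^2/2}$ [14, Corollary 5.35]. Changing the signs of rows does not affect this event. A union bound over at most $n^m$ subsets of each size proves (a).

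Next, $\|\nabla^2F_2\|\le2\sigma^2\|Z\|^2$ and $\|\nabla F_2\|_F\le\sigma\|Z\|\sqrt N$. Together with Lemma 1 and Taylor's theorem, these give (b).

For fixed $W$, the likelihood ratio $\exp(F_2(W^*)-F_2(W))$ has mean one. Apply Markov's inequality on an $n^{-30}$-net of $\mathbb B$ of size $e^{Cd\Lambda}$. Since $F_2$ is $Cn^{21}$-Lipschitz, $F_2(W)\ge F_2(W^*)-Cd\Lambda$ throughout $\mathbb B$. Adding (4) proves (c). ∎

**Lemma 3.** *For $W\in\mathbb B$ and $l=1,2$, we have $c\,\alpha(W)\le\mathrm{err}_l(W)\le C\theta(W)$.*

*Proof.* Write $x=\varsigma z$, where $z$ is standard Gaussian and $\varsigma\in\{1,\sigma\}$. If $1/2\le\|w\|\le2$, conditioning on $w^\top z$ gives

$$\mathbb E\big[\varsigma\phi'(\varsigma w^\top z)\,|h_j^\top z|\big]\le C\|h_j\|.$$

Integrating along the segment from $e_j$ to $w_j$ proves the upper bound.

For the lower bound, choose $j$ maximizing $\gamma=\|Pw_j\|$. The vectors $m=\varsigma W^\top(I-P)z$ and $\xi=\varsigma W^\top Pz$ are independent. The teacher is invariant under $Pz\mapsto-Pz$, so

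$$2K\,\mathrm{err}_l(W)\ge\mathbb E\Big|\sum_k\psi_k\Big|,\qquad \psi_k=\phi(m_k+\xi_k)-\phi(m_k-\xi_k).$$

Fix a large constant $C_0$ and then a much larger constant $M$. The event

$$|\xi_j|\ge\varsigma\gamma,\quad \|\xi\|_\infty\le C_0\varsigma\gamma,\quad |m_j|\le\max(1,\varsigma\gamma),\quad m_k\ge M\varsigma\ \ (k\ne j)$$

has probability at least $c\max(1/\varsigma,\gamma)$, because $m/\varsigma$ has covariance between $I/4$ and $4I$. On this event, $|\psi_j|\ge\phi'(2)\min(1,\varsigma\gamma)$, while $|\psi_k|\le2C_0\gamma e^{-(M-C_0)}$ for $k\ne j$. The $j$th term dominates, and the expectation is at least $c\gamma\ge c\alpha/\sqrt K$. ∎

Proposition 1 follows from Lemmas 2(c) and 3. For $\lambda=0$, Lemma 1 makes GD a contraction toward the minimizer.

**Lemma 4.** *Fix $s\ge C\Lambda/\sigma$, and define*

$$T_0=\{i\in[N]:\min_{j\le K}|z_{ij}|\le2s\},\qquad T_1(W)=\{i\in[N]:\|h^\top z_i\|_\infty>s\}.$$

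*W.h.p., $|T_0|\le C(Ns+\Lambda)$, and the following hold for all $W\in\mathbb B$.*

*(a) The loss gradients of the samples $i\notin T_0$ with $\|h^\top z_i\|_\infty\le3s/2$ have norms summing to at most $1$.*

*(b) If $\theta\le cs/\sqrt\Lambda$, then $|T_1(W)|\le Cd\theta^2/s^2$.*

*Proof.* The bound on $|T_0|$ is a Chernoff bound. A sample has $z_{ij}<-2s$ for all $j\le K$ with probability at most $2e^{-2\sigma s}$, so w.h.p. none does. Every sample in (a) then has a positive margin, and all its margins have magnitude at least $\sigma s/2$. By (F3), the sum in (a) is at most $Cn^{12}e^{-\sigma s/2}\le1$.

For (b), rearrange $|T_1|s^2\le\|Z_{T_1}h\|_F^2\le C(d+|T_1|\Lambda)\theta^2$. ∎

### B. Proof of Theorem 1

Put $\delta=\sqrt{N/d}$ and $\zeta=\eta\sigma^2d/n$. Both are at most small constants. In margin coordinates, (1) becomes

$$U_{t+1}=U_t+\zeta(A_t+R_t),\qquad R_t=EA_t+B_t,\tag{5}$$

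where $E=ZZ^\top/d-I$ and $B_t=-Z\nabla F_1(W_t)/(\sigma d)$. Whenever $W_t\in\mathbb B$, Lemma 2(a), (2) and $\sigma\ge n$ give

$$\|E\|\le C\delta,\qquad \|B_t\|_F\le C\delta/\sqrt N.\tag{6}$$

Since $W_0$ is independent of the data, w.h.p. we also have $\|ZW_0\|_F+\|ZW^*\|_F\le C\sqrt N$.

**Step 1: walls.** By symmetry, assume $\|Pw_{0,1}\|\ge\beta/\sqrt K$. Define

$$S=\{i:\ z_{i1}\in[-2,-1],\ \ z_{ij}\in[0,1]\text{ for }2\le j\le K,\ \ z_i^\top Pw_{0,1}\ge4\}.$$

W.h.p. $|S|\ge pN$ for a constant $p=p(K,\beta)>0$. Every $i\in S$ has $(U_0)_{i1}\ge\sigma$.

Suppose that $W_t\in\mathbb B$, $i\in S$ and $(U_t)_{i1}\ge-1$. The first $K$ coordinates contribute at most $-1/2$ to $z_i^\top w_{t,1}$, so $z_i^\top Pw_{t,1}\ge1/4$. If this holds for half of $S$, then

$$\alpha(W_t)^2\ge\frac{pN}{32\|Z\|^2}\ge c\delta^2.$$

By Lemma 3, it suffices to show that the iterates remain in $\mathbb B$, and that at each time at most $C\delta^2N$ indices in $S$ have $(U_t)_{i1}<-1$.

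**Step 2: the initial phase.** Let $t_1$ be the first time at which every row of $U_t$ has a nonnegative entry. By (F2), $\|A_t\|_1\ge1/2$ for $t<t_1$. With $\mathbf 1$ the $N\times K$ all-ones matrix, set

$$\overline W=W_0+Z^\top(ZZ^\top)^{-1}(\mathbf 1-ZW_0).$$

All minority margins of $\overline W$ equal $\sigma$, and $D:=\|\overline W-W_0\|_F\le C\delta$.

Suppose that $t<t_1$ and $\|W_t-\overline W\|_F\le D$. In particular, $W_t\in\mathbb B$. By (F1), $a_j(u)(u_j-\sigma/2)\le e^{-\sigma/2}$ for all $u$. Therefore

$$\langle\nabla F(W_t),W_t-\overline W\rangle\ge\frac\sigma2\|A_t\|_1-NKe^{-\sigma/2}-CnD\ge\frac\sigma4\|A_t\|_1.$$

Also $(\eta/n)\|\nabla F(W_t)\|_F^2\le C\zeta(1+\|A_t\|_F^2)\le C\|A_t\|_1$. Expanding the square gives

$$\|W_{t+1}-\overline W\|_F^2\le\|W_t-\overline W\|_F^2-\frac{\eta\sigma}{8n}.$$

By induction, $\|W_t-W_0\|_F\le2D$ for all $t\le t_1$, and $\zeta t_1\le8\sigma dD^2\le C\sigma N$.

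Fix $t\le t_1$, and let $\overline A=\zeta\sum_{\tau<t}A_\tau$ and $\overline B=\zeta\sum_{\tau<t}B_\tau$. Then

$$U_t-U_0=\overline A+E\overline A+\overline B.$$

The left side has norm at most $C\sigma\sqrt N$, and (6) gives $\|\overline B\|_F\le C\delta\sigma\sqrt N$. Hence $\|\overline A\|_F\le C\sigma\sqrt N$ and $\|E\overline A+\overline B\|_F\le C\delta\sigma\sqrt N$. The entries of $\overline A$ are nonnegative. Thus at most $C\delta^2N$ entries of $U_t$ are more than $\sigma/2$ below their initial values.

**Step 3: confinement.** By (F3), $F_2(W_{t_1})\le CN$. For $t\ge t_1$, if the iterates from time $t_1$ to $t$ have $\theta\le r/2$, then Lemma 2(b) and $F_2\ge0$ give

$$F_1(W_{t+1})\le F_1(W_{t_1})+CN.$$

By (4), $\theta(W_{t+1})^2\le C((r_0+2D)^2+\varepsilon^2)\le r^2/4$. Induction keeps all iterates in $\mathbb B$.

**Step 4: calm times and excursions.** Let $\omega=c_1/\sqrt N$, where the small constant $c_1$ is chosen in Step 5. Call $t\ge t_1$ *calm* if $\|A_t\|_F\le\omega$. By (6),

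$$\|R_t\|_F\le\delta'\max(\|A_t\|_F,\omega),\qquad \delta'=C\delta/c_1\le1/4.\tag{7}$$

The last inequality holds once the constant in $N\le cd$ is small enough. At a time that is not calm, (5) and (F1) give

$$F_2(W_{t+1})\le F_2(W_t)-\tfrac12\zeta\|A_t\|_F^2.\tag{8}$$

Whenever $\|A_t\|_F\le2\omega$, facts (F1) and (F2) show that every margin has magnitude at least $2$, and that row $i$ has $m_i\ge1$ positive entries. At such times, define

$$J_t=\sum_{i=1}^N\log(K/m_i)\in[0,N\log K].$$

Since $|\phi(u)-1_{\{u>0\}}|\le2\phi'(u)$, we have

$$|F_2(W_t)-J_t|\le4K\|A_t\|_1\le Cc_1.\tag{9}$$

A step from a calm time moves $U$ by at most $2\zeta\omega$. It therefore changes no sign and gives $\|A_{t+1}\|_F\le2\omega$.

An *excursion* is a maximal interval $I=[t,t')$ of times, starting at or after $t_1$, none of which is calm. By (8), it is finite, and

$$\mathcal D_I:=\sum_{\tau\in I}\zeta\|A_\tau\|_F^2\le2\big(F_2(W_t)-F_2(W_{t'})\big).\tag{10}$$

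An entry *crosses downward* in $I$ if it is at least $1$ at time $t$ and at most $-1$ at some time in $(t,t']$. Upward crossings are defined symmetrically.

**Step 5: counting crossings.** There is a constant $c_2>0$, independent of $c_1$, such that

$$\text{a downward crossing of entry }(i,j)\text{ implies }\sum_{\tau\in I}\zeta(R_\tau)_{ij}^2\ge c_2.\tag{11}$$

To see this, note that a downward step has length at most $\zeta|R_{ij}|$ and requires $|R_{ij}|\ge A_{ij}$. If one such step has length at least $1$, it contributes at least $1/\zeta\ge1$ to the sum. Otherwise, the downward steps starting in $(-1,1)$ have total length at least $1$. At those steps $|R_{ij}|\ge A_{ij}\ge\phi'(1)/K$, which proves (11).

Every step in $I$ has length at most $2\zeta\|A_\tau\|_F$. The same two cases therefore show that a crossing in either direction implies $\mathcal D_I\ge c_2$, after reducing $c_2$.

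An excursion starting at $t_1$ has $\mathcal D_I\le CN$ by (10). Every other excursion satisfies (9) at both ends. If it contains a crossing, then for sufficiently small $c_1$,

$$J_t-J_{t'}\ge\mathcal D_I/2-2Cc_1\ge\mathcal D_I/4.$$

If it contains none, the sign patterns at its two ends agree, so $J_t=J_{t'}$. Calm steps also preserve $J$. Consequently, the sum of $\mathcal D_I$ over all excursions containing a crossing is at most $CN$.

By (7) and (11), at most $C\delta'^2N\le C\delta^2N$ entries ever cross downward. An entry that is at least $1$ at time $t_1$ and never crosses downward remains above $-1$. Indeed, it is at least $2$ at the end of each excursion and after every calm step. Together with Steps 1 and 2, this proves the lower bound.

**Step 6: the upper bound.** By Step 3 and Lemma 2(b), every limit point $W$ of GD is critical. There $\nabla F_1=\sigma Z^\top A$, so $\|A\|_F\le Cn(\theta+\varepsilon)/(\sigma\sqrt d)$. Since $a_j(u)u_j\le1$,

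$$\langle\nabla F_1,h\rangle=\langle A,U\rangle-\sigma\langle A,ZW^*\rangle\le NK+Cn(\theta+\varepsilon)\delta.$$

Comparison with (3) gives $\theta\le C(\delta+\varepsilon)$. Lemma 3 completes the proof. ∎

### C. Proof of Theorem 2

Put $k=Ns$. The hypotheses give $\rho=s\sqrt{k/d}\le cs/\sqrt\Lambda$ and $\sigma s\ge ns^2/d\ge C\Lambda$, so Lemma 4 applies. Every row set of size $O(k)$ has singular values in $[\sqrt d/2,2\sqrt d]$ by Lemma 2(a). Define

$$S=\{i:\ z_{i1}\in[-2s,-s],\ \ z_{ij}\in[1,2]\text{ for }2\le j\le K\}\subseteq T_0.$$

W.h.p., $ck\le|S|\le|T_0|\le Ck$. Let $u_i=\sigma W^\top z_i$, and set

$$\mathcal G=\{u:\ u_1\ge\min(0,\max_{j\ge2}u_j)\},\qquad \Phi(W)=F(W)-\mu\,\#\{i\in S:u_i\in\mathcal G\}.$$

Here $\mu=C_1n\rho^2/|S|\le Cns^2/d$, with $C_1$ a large constant. Since $\mathcal G$ is closed, $\Phi$ is lower semicontinuous and has a minimizer $\widetilde W$ on $\mathbb B$.

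**Step 1: location of the minimizer.** Let $q_0$ be the minimum-norm vector with $z_i^\top q_0=2s$ on $S$ and $z_i^\top q_0=0$ on $T_0\setminus S$. Then $\|q_0\|\le C\rho$.

Condition on $T_0$ and its samples. The remaining $z_i$ are independent, with density at most four times the Gaussian density. Thus w.h.p. they all satisfy $|z_i^\top q_0|\le C\rho\sqrt\Lambda\le s$.

Obtain $W'$ by adding $q_0$ to the first column of $W^*$. This decreases the losses in $S$ and preserves those in $T_0\setminus S$. By Lemma 4(a), the other minority losses increase by at most $1$ in total. Every index of $S$ earns its reward, so (4) gives

$$\Phi(W')\le F(W^*)+Cn\rho^2-\mu|S|.$$

Let $b$ be the number of indices in $S$ that earn no reward at $\widetilde W$. Lemma 2(c) gives

$$cn\,\theta(\widetilde W)^2+\mu b\le Cn\rho^2,$$

with constants independent of $C_1$. Hence $\theta(\widetilde W)\le C\rho<r/2$, and $b\le|S|/2$ when $C_1$ is large.

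A rewarded index has $u_{i1}\ge0$ or $u_{i2}<0$. In either case $\|h^\top z_i\|\ge s$. The first $K$ coordinates contribute at most $C\rho\le s/2$, so

$$\|Z_SP\widetilde W\|_F^2\ge|S|s^2/8.$$

It follows that $\alpha(\widetilde W)\ge c\rho$.

**Step 2: the reward is locally constant.** Suppose that some $i\in S$ has $u_i\in\partial\mathcal G$ at $\widetilde W$. Then $u_{i1}$ is either zero or a negative maximal entry of $u_i$. In both cases $a_1(u_i)\ge1/(4K)$. Moreover, $u_{i1}\le\max_{j\ge2}u_{ij}$, so decreasing $u_{i1}$ by any amount increases $\ell(u_i)$ by at most $\log2$.

Let $T=T_0\cup T_1(\widetilde W)$. Lemma 4(b) gives $|T|\le Ck$. Choose $q$ with $\|q\|\le2/\sqrt d$ and $z_i^\top q=1$, orthogonal to all other samples in $T$. For $|\tau|\le s/8$, let $W(\tau)\in\mathbb B$ be obtained by adding $\tau q$ to the first column of $\widetilde W$. Put

$$G(\tau)=F(W(\tau))-\ell(u_i(\tau)).$$

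The losses and rewards in $T\setminus\{i\}$ do not change. Every other sample has $|z_{i'}^\top q|\le4$, so Lemma 4(a) applies to it along the whole segment. Lemma 1 now yields

$$|G'(\tau)-G'(0)|\le Cns/d+1\le\sigma/(8K).$$

For $\tau>0$, index $i$ keeps its reward. Minimality therefore implies $G'(0)\ge\sigma a_1(u_i)\ge\sigma/(4K)$. Moving in the opposite direction gives

$$\Phi(W(-s/8))-\Phi(\widetilde W)\le-\frac{\sigma s}{64K}+\log2+\frac{Cns^2}{d}<0,$$

because $s\le c\sigma d/n$ and $\sigma s\ge C\Lambda$. This is a contradiction.

The reward is thus constant near $\widetilde W$, which is consequently a local minimizer of $F$. It is spurious by Lemma 2(c) and $\rho\ge C\varepsilon$. Lemma 3 gives its errors. ∎

### D. Proof of Theorem 3 and Corollary 1

*1) A useful lemma.*

**Lemma 5.** *Let $K=2$ and $\sigma\ge C$. W.h.p., for all $W\in\mathbb B$,*

$$\langle\nabla F_2(W),h\rangle\ge-Cn\theta^2/\sigma^2-Cd\Lambda(1+\sigma\theta\sqrt\Lambda).$$

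*Proof.* Fix $W\ne W^*$ and one minority sample $(x,y)$. Define

$$u=W^\top x,\quad \Delta=h^\top x,\quad D_j=\phi(u_j)-\phi(u_j-\Delta_j),\quad b_j=a_j(u)+a_j(-u).$$

The sample contributes $X=-y\sum_ja_j(yu)\Delta_j$ to the inner product, and $|X|\le\|\Delta\|$. Write $H=H(W,x)$ and $H^*=H(W^*,x)$. Then

$$Ha_j(u)=(1-H)a_j(-u)=\phi'(u_j)/2,\qquad H-H^*=(D_1+D_2)/2.$$

It follows that $\mathbb E[X\mid x]=\frac12\sum_{j,k}b_j\Delta_jD_k$. Therefore $2\mathbb EX\ge Q-Q'$, where

$$Q=\sum_j\mathbb E[b_j\Delta_jD_j],\qquad Q'=\sum_{j\ne k}\mathbb E[b_j|\Delta_jD_k|].$$

The integrands of $Q$ are nonnegative. Since $|(\log\phi')'|\le1$, we also have

$$|D_j|\ge\phi'(u_j)\frac{|\Delta_j|}{1+|\Delta_j|}.\tag{12}$$

**Step 1: cross terms.** Decompose the columns of $h$ along the column space of $W$ and its orthogonal complement. This gives $\Delta=Mu+\xi$, where $\|M\|\le2\theta$ and $\xi$ is a centered Gaussian vector independent of $u$. By symmetry, assume that $\xi_1$ has the larger variance, $m^2$. Then $m\le\sigma\theta$. The density of $u$ is at most $C/\sigma^2$ everywhere and at least $c/\sigma^2$ on $[-\sigma,\sigma]^2$.

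For $j\ne k$,

$$b_j\le4e^{-(|u_j|-|u_k|)_+},\qquad |D_k|\le\min(1,\|\Delta\|)\,e^{-(|u_k|-\|\Delta\|)_+}.$$

Put $\chi(t)=\min(t,t^2)$ and $v=(\|u\|_\infty/2-\|\xi\|)_+$. Using $\|\Delta\|\le3\theta\|u\|_\infty+\|\xi\|$, we obtain

$$b_j|\Delta_jD_k|\le4\chi(\|\Delta\|)e^{-v}\le C(1+v)^2e^{-v}\chi(\theta+\|\xi\|).$$

The integral of $(1+v)^2e^{-v}$ over $u\in\mathbb R^2$ is at most $C(1+\|\xi\|)^2$. Taking the expectation over $\xi$ gives

$$Q'\le C(\theta^2+m^2+m^3)/\sigma^2.\tag{13}$$

**Step 2: diagonal terms.** If $m\le1$, the event $\{|u_1|\le1,\ |\Delta_1|\ge m\}$ has probability at least $c/\sigma$. By (12), $Q\ge cm^2/\sigma$.

If $m>1$, consider the event

$$\xi_1\le-3m,\qquad -m\le u_1\le0,\qquad -m/(4\theta)\le u_2\le-m.$$

Its probability is at least $cm^2/(\theta\sigma^2)$. On it, $|(Mu)_1|\le m$, so $\Delta_1\le-2m$ and $u_1-\Delta_1\ge1$. Thus $|D_1|\ge c$, and also $b_1\ge1/4$. Hence $Q\ge cm^3/(\theta\sigma^2)$.

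In both cases, (13) gives $Q'\le C(\theta+1/\sigma)Q+C\theta^2/\sigma^2$. For small $r$ and large $\sigma$, we conclude that

$$\mathbb EX\ge c(Q+Q')-C\theta^2/\sigma^2.\tag{14}$$

**Step 3: concentration.** We have $H^*a_j(u)^2\le a_j(u)\big(\phi'(u_j)/2+|H-H^*|\big)$, and the corresponding inequality holds for $y=-1$. With (12), these give

$$\mathbb E[X^2\mid x]\le(1+2\|\Delta\|)\sum_{j,k}b_j|\Delta_jD_k|.\tag{15}$$

Let $\nu=c/(1+\sigma\theta\sqrt\Lambda)$ and $Y=\|\Delta\|/(\sigma\theta)$. Since $\mathbb P(Y>t)\le4e^{-t^2/2}$, the event $\{Y>3\sqrt\Lambda\}$ contributes at most $C/n$ to $\mathbb E[\nu^2X^2e^{\nu|X|}]$. On its complement, use (15). The inequality $e^{-t}\le1-t+t^2e^{|t|}$ and (14) then give

$$\mathbb Ee^{-\nu X}\le1+C\nu\theta^2/\sigma^2+C/n.$$

Markov's inequality for the sum of $N$ independent copies proves the claim at $W$ with failure probability $e^{-C'd\Lambda}$. Here $C'$ can be made arbitrarily large by increasing the constant in the claim. Take a union bound over the net used in Lemma 2. The map $W\mapsto\langle\nabla F_2(W),h\rangle$ is $Cn^{21}$-Lipschitz, so the bound extends to $\mathbb B$. ∎

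*2) Proof of Theorem 3.* Lemma 5 and (3) give, throughout $\mathbb B$,

$$\langle\nabla f_n(W),h\rangle\ge c\theta^2-C\varepsilon_1^2.\tag{16}$$

This proves (a).

For (b), use Lemma 4 with $s=C_2\Lambda^2\sigma d/n$, where $C_2$ is large. Since $n\le\sigma^2d$, we have $\sigma s\ge C_2\Lambda^2$. Part (a) also gives $\theta\le cs/\sqrt\Lambda$ at every critical point.

A set $T$ of samples contributes a gradient of norm at most $\sigma\|Z_T\|\sqrt{|T|}$. Lemmas 2(a) and 4 therefore give

$$\|\nabla F_2(W)\|_F\le C\sigma d\Lambda^{5/2}\sqrt{\lambda\sigma+1/d}+\frac{C\sigma d\theta}{s}+1.$$

The three terms come from $T_0$, from $T_1\setminus T_0$, and from the remaining samples. The middle term equals $Cn\theta/(C_2\Lambda^2)$, with $C$ independent of $C_2$. At a critical point $\nabla F_1=-\nabla F_2$, so this term can be absorbed into the left side of (2). This proves (b).

For (c), Lemma 2(c) provides a lower bound $\underline f=f_n(W^*)-C\varepsilon^2$ for $f_n$ on $\mathbb B$. Smoothness gives

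$$f_n(W)+f_n(2W^*-W)-2f_n(W^*)\le CL\theta^2,$$

and hence $f_n(W)-\underline f\le CL\theta^2+C\varepsilon^2$. The potential

$$\Psi_t=\theta(W_t)^2+2\eta\big(f_n(W_t)-\underline f\big)$$

therefore satisfies $\theta(W_t)^2\le\Psi_t\le2\theta(W_t)^2+C\varepsilon^2$. While $\theta(W_t)\le r/2$, Lemma 2(b) and (16) imply

$$\Psi_{t+1}\le\Psi_t-2\eta\langle\nabla f_n(W_t),W_t-W^*\rangle\le(1-c\eta)\Psi_t+C\eta\varepsilon_1^2.$$

Since $r_0$ and $\varepsilon_1$ are small, induction keeps $\Psi_t\le r^2/4$ and proves (c). ∎

*3) Proof of Corollary 1.* For (i), combine Theorem 3(b) with Theorem 2 at $s=c\sigma d/n$. Part (ii) follows from Theorem 3(a). For (iii), apply Theorem 2 with $s=\rho_0\sqrt\Lambda$ and $N=\lfloor cd/(s\Lambda)\rfloor$, noting that $N\le d/\varepsilon\le n/2$. ∎
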